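# The Price of Forgetting the Initial State in α-Fair Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The α-fair objective of Xu, Lemlouma, Bonnin and Braud measures welfare separately from each initial state, and their policies carry a copy of that state along the trajectory. We ask how much of this context has to be remembered. Suppose that $n$ agents observe the current state and share $b$ bits of memory, with $2\log_2 n\le b\le n$. We prove that the worst-case loss of welfare is a factor $\Theta\big((n/b)^{\alpha/(1-\alpha)}\big)$ for $0<\alpha<1/2$ and $\Theta(n/b)$ for every $\alpha>1/2$. At $\alpha=1/2$, we determine it up to a factor $\log^2(2n/b)$. Thus $\Theta(n)$ bits are necessary and sufficient for a constant-factor guarantee, whatever the number of states, the discount factor and the range of the rewards. Without memory, the utilitarian policy has the best worst-case guarantee for every $\alpha<1$, up to logarithmic factors. For $\alpha\ge1$, the loss is bounded if and only if there are at least $n$ memory states.

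## 1 Introduction

A utilitarian team can ignore its past, since one stationary policy is optimal from every state. A fair team generally cannot, because who deserves priority depends on where the episode began. Xu et al. [1] handle this dependency in their α-fair trust region method through a *contextualized state*, which pairs the current state with the initial one. This squares the size of the state space. It is natural to ask whether a short summary of the context would do, and how the answer depends on α.

Three lines of work come close to this question. The first shows that fair optimal policies depend on the initial state [2, 3], although stationary policies suffice when welfare is applied to a single vector of expected returns [3, 4]. The second adds memory to obtain fairness, for instance by storing accrued rewards [5, 6], without a trade-off between memory size and welfare. Memory lower bounds based on Fano's inequality are known for single-objective control under partial observation [7]. The third approximates many objectives with few policies. Approximate Pareto sets [8, 9] and welfare portfolios [10] concern one initial condition at a time, and the geometric grids that could serve all initial states grow with the numerical range of the returns. Successor features [11] serve all states, but with additive error. To our knowledge, neither a memory bound independent of the game nor a lower bound growing with $n$ was known for multiplicative approximation of the objective of [1].

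In this work, we determine the trade-off, in three steps. First, we show that $7n$ bits suffice to give every agent one third of any jointly achievable returns, from all initial states simultaneously. Secondly, we derive two algorithms for smaller budgets: one samples a team of agents, and the other merges agents into pools. Thirdly, we construct a fully observable game showing that pooling is optimal for $\alpha<1/2$ and sampling is optimal for $\alpha>1/2$, up to constant factors. Two simpler games treat very small memories.

## 2 Preliminaries

This section recalls the setting of [1] and defines the quantity that we study.

### 2.1 Notations

We write $[k]=\{1,\dots,k\}$ and $p=1-\alpha$. Inequalities between vectors are coordinatewise. The vector $w^{-i}$ is $w$ with its $i$-th coordinate set to zero. Constants in $O$, $\Omega$ and $\Theta$ depend on α only.

### 2.2 Contextualized Markov Games and Fair Objective

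We consider Markov games with $n\ge2$ agents, finite state and action spaces, nonnegative rewards $r=(r_1,\dots,r_n)$, initial distribution $\rho_0$ and discount factor $\gamma<1$. Let $V^\pi(s)\in\mathbb R^n$ be the vector of expected discounted returns of a joint policy π started at $s$. For $\alpha>0$ and $\nu>0$, the objective of [1] is

$$J(\pi)=\mathbb E_{s_0\sim\rho_0}\Big[\sum_{i=1}^nU_\alpha\big(\nu+V_i^\pi(s_0)\big)\Big],$$

where $U_\alpha(x)=x^{1-\alpha}/(1-\alpha)$ for $\alpha\neq1$ and $U_1=\ln$.

To compare policies by ratios, we use the increasing transform $\mathcal W(\pi)=U_\alpha^{-1}(J(\pi)/n)$. It is the power mean of order $p$ of $\nu+V_i^\pi(s_0)$, with $i$ uniform and $s_0\sim\rho_0$.

A *contextual policy* has the form $\prod_i\pi^i(a^i\mid s_t,s_0)$. These are the policies of [1].

### 2.3 Finite-memory policies

**Definition 2.1.** A policy with $m$ memory states draws $\mu_0\in[m]$ from a law depending on $s_0$. At time $t$, it draws the joint action $\vec a_t$ from a law depending on $(s_t,\mu_t)$. It then draws $\mu_{t+1}$ from a law depending on $(s_t,\mu_t,\vec a_t,s_{t+1})$.

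The memory is shared by the agents and may be rewritten at every step.

**Definition 2.2.** The *price of forgetting* is

$$\Lambda_\alpha(n,m)=\sup\ \frac{\sup\{\mathcal W(\pi):\pi\text{ is contextual}\}}{\sup\{\mathcal W(\pi):\pi\text{ has }m\text{ memory states}\}},$$

where the outer supremum is over all games with $n$ agents and all $\nu>0$.

For example, the *random dictator* draws an agent uniformly, stores its name and follows a stationary policy that is optimal for it. Hence $\Lambda_\alpha(n,n)\le n$.

## 3 Context Compression with Fair Objective

We now replace the context by a number of bits that depends on $n$ and the accuracy only. We first describe the procedure and then count its memory states.

### 3.1 Weight pruning

The fair advantage function of [1] gives agent $i$ the weight $(\nu+V_i^\pi(s_0))^{-\alpha}$. This suggests storing a vector of weights. Following [8, 9], we round weights to a geometric grid and mix solutions of weighted-sum problems. The grid is infinite, so we also discard the weights that have stopped mattering.

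**Definition 3.1.** Fix $0<\varepsilon<1$. For $w\ge0$, let $F_s(w)=\max_\pi w\cdot V^\pi(s)$, over all history-dependent joint policies. A *grid vector* has all its coordinates in $\{0\}\cup(1+\varepsilon)^{\mathbb Z}$. It is *reduced at $s$* if

$$F_s(w^{-i})<(1-\varepsilon/n)F_s(w)\qquad\text{whenever }w_i>0.$$

> **Algorithm 1 (Weight pruning).** Input: a grid vector $w$. At each visited state $s$:
> 1. While $w$ is not reduced at $s$, replace it by $w^{-i}$ for the least violating index $i$.
> 2. Play the first joint action maximizing $w\cdot r(s,\vec a)+\gamma\,\mathbb E[F_{s'}(w)\mid s,\vec a]$.

**Lemma 3.1.** *Started at $s$ with input $w$, Algorithm 1 obtains a return vector $V$ with $w\cdot V\ge(1-\varepsilon)F_s(w)$.*

The proof is in Appendix B.1. Each agent is discarded at most once, so the errors do not accumulate with the horizon.

### 3.2 Theoretical analysis

Call two grid vectors *equivalent* if they differ by a positive factor. Algorithm 1 acts identically on equivalent vectors. Let $R=\ln(5/\varepsilon)/\ln(1+\varepsilon)$.

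**Lemma 3.2.** *At every state, the reduced vectors form at most $(4e(1+R))^n$ equivalence classes.*

The proof is in Appendix B.2. The list of classes varies with the state. Since the state is observed, only a position in that list has to be stored.

**Theorem 3.3.** *For every game and every history-dependent joint policy $\pi^*$, there is a policy π with at most $(4e(1+R))^n$ memory states such that*

$$V^\pi(s)\ge\frac{1-\varepsilon}{1+\varepsilon}\,V^{\pi^*}(s)\qquad\text{for every initial state }s.$$

*Its only random choice is the initial memory state. In particular, $7n$ bits give the factor $1/3$.*

The proof is in Appendix B.3.

## 4 Practical algorithms

With fewer than $7n$ bits, we apply Theorem 3.3 to at most $k$ reward functions, where $1\le k\le n$. Its proof does not require one reward per acting agent. Let $G=\lceil n/k\rceil$.

### 4.1 Sampling

Split the agents into $G$ teams of size at most $k$. Draw one team uniformly, store its name, and apply Theorem 3.3 to the rewards of its members.

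**Lemma 4.1.** *For every $\alpha>0$, $\Lambda_\alpha(n,G2^{7k})\le3G$.*

### 4.2 Pooling

Split the agents into $k$ nonempty pools of size at most $G$. Give each pool the sum of its members' rewards, and apply Theorem 3.3 to the pools.

**Lemma 4.2.** *For $0<\alpha<1$, $\Lambda_\alpha(n,2^{7k})\le3G^{\alpha/(1-\alpha)}$. Moreover, the optimal stationary utilitarian policy gives $\Lambda_\alpha(n,1)\le n^{\alpha/(1-\alpha)}$.*

Both lemmas are proved in Appendix C.

## 5 Environments and Results

We obtain lower bounds from three environments. Only agent 1 makes decisions in them, so the loss does not come from a failure to coordinate.

### 5.1 Environments and Baselines

**Committee** awards one prize to a member of a random committee, which is repeatedly mixed with insiders named in the initial state. For an integer $b\ge2\log_2n$, set

$$D=2\cdot72^4,\quad L=2^{100b},\quad \ell=\ln L,\quad N=\lceil\log_{36}n\rceil,\quad n_t=36^{N-t}.$$

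The initial state is a uniformly random list $(B_0,\dots,B_{N-1})$ of tables of insiders, with $B_t\in[n]^{n_t\times(D-1)}$. The environment then draws a uniform committee $Y_0\in[n]^{n_0}$. Each round $t=0,\dots,N-1$ has three stages, and the state records the stage.

1. In state $(t,Y_t,B_{\ge t})$, the environment draws a uniform menu $M_t=(z_t^1,\dots,z_t^L)\in([D]^{n_t})^L$ and an independent uniform index $I_t\in[L]$. Let $Z_t=z_t^{I_t}$. The table $X_t\in[n]^{n_t\times D}$ is formed by inserting each incumbent $Y_t(j)$ into row $j$ of $B_t$, at position $Z_t(j)$.
2. In state $(t,X_t,M_t,B_{>t})$, agent 1 chooses $l_t\in[L]$. The committee becomes $Y'_t=X_t[z_t^{l_t}]$, where $X[z](j)=X(j,z(j))$.
3. In state $(t,Y'_t,B_{>t})$, the environment keeps one seat out of every 36. It draws a uniform $K_t\in[36]^{n_{t+1}}$ and sets $Y_{t+1}(j)=Y'_t(36(j-1)+K_t(j))$.

The single member of $Y_N$ receives a prize of discounted value 1, and there is no other reward. Returns are therefore winning probabilities.

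A contextual policy recovers $Y_t$ by comparing the rows of $X_t$ and $B_t$ as multisets. It can always keep the committee, which gives every agent exactly $1/n$ from every initial state.

**Challenge** has a uniform initial state $(B_1,\dots,B_n)\in[n]^n$. The environment then draws a uniform champion $Y$. For $k=n,\dots,1$, the state is $(k,\{Y,B_k\},B_{<k})$, and agent 1 selects the new champion from the unordered pair. The last champion receives a prize of discounted value 1. A contextual policy can always keep the champion, which again gives $1/n$ to everybody.

**Queue** has states $x\in\{0,\dots,H\}^n$, with $H$ even. Action $i$ decreases $x_i$ by one if it is positive. Agent $i$ receives $1-\gamma$ at every step with $x_i=0$. There are additional initial states $(x,i)\in[H]^n\times[n]$, which pay a large amount $A$ to all agents except $i$ and then move to $x$. The contextual baseline always serves $i$.

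### 5.2 Results

**Committee.** Let $j_t\in[n_t]$ be the seat of round $t$ from which the final seat descends. Let $O_\tau$ be the event that the incumbent of this seat is kept in every round from τ on, that is, $z_t^{l_t}(j_t)=Z_t(j_t)$ for $\tau\le t<N$. If $O_\tau$ fails, the winner is an entry of $B_{\ge\tau}$.

**Lemma 5.1.** *Every policy with $2^b$ memory states satisfies $\mathbb P(O_\tau)\le5\ell/n_\tau$ for $0\le\tau\le N$.*

The proof is in Appendix D.1. Counting memory bits is not enough, because a policy can also write into the state: it may choose an unusual committee in order to recognize it later. Stage 3 erases most of this information. We show that long runs of recognitions are exponentially unlikely, and that the other rounds dilute the incumbents.

**Theorem 5.2.** *For integers $b$ with $2\log_2n\le b\le n$,*

$$\Lambda_\alpha(n,2^b)=\begin{cases}\Theta\big((n/b)^{\alpha/(1-\alpha)}\big)&\text{if }0<\alpha<1/2,\\[2pt] \Theta(n/b)&\text{if }\alpha>1/2.\end{cases}$$

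*For $\alpha=1/2$, it is $O(n/b)$ and $\Omega\big((n/b)/\log^2(2n/b)\big)$. For each $n$ and $b$, the same game gives the lower bounds for all α.*

The proof is in Appendix D.2.

**Challenge and Queue.** These environments show what happens when the context is dropped almost entirely.

**Theorem 5.3.** *(i) For $0<\alpha<1$,*

$$\Omega\Big(\frac{n^{\alpha/(1-\alpha)}}{(\ln n)^{1/(1-\alpha)}}\Big)\le\Lambda_\alpha(n,1)\le n^{\alpha/(1-\alpha)}.$$

*(ii) For $\alpha\ge1$, $\Lambda_\alpha(n,m)$ is finite if and only if $m\ge n$.*

The proof is in Appendix D.3.

## 6 Discussions and limitations

The threshold $\alpha=1/2$ can be read from Committee. Rank the agents by how late they appear as insiders. With $b$ bits, welfare is at most that of a profile in which the $k$-th agent gets about $\min(1/k,b/k^2)$. The $p$-th powers of this profile are summable exactly when $1/2<p<1$. For $\alpha<1/2$, welfare is thus carried by $O(b)$ favored agents, while for $\alpha>1/2$ it is governed by the neglected majority.

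Several gaps remain. We do not determine the logarithmic factor at $\alpha=1/2$, nor the exact order throughout the range $m<n^2$. Our algorithms assume exact planning and a public draw of the initial memory state, and they come with no learning guarantee. Committee has large constants and a number of states doubly exponential in $b$, so smaller games may admit better trade-offs.

## 7 Conclusion

The contextualized state of [1] can be replaced by $O(n)$ bits at a constant-factor cost, and no smaller order suffices for any $\alpha>0$. Between $2\log_2 n$ and $n$ bits, an optimal way to save memory is to pool agents when $\alpha<1/2$ and to sample them when $\alpha>1/2$. A natural next step is to learn the pruned weights within a trust region method.

## Appendix A. Preliminaries

### A.1 Definitions

For a random variable $U$ with values in a specified finite set $\mathcal U$, its *deficiency* given $V$ is

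$$\mathrm d(U\mid V)=\ln|\mathcal U|-\mathrm H(U\mid V),$$

where $\mathrm H$ is Shannon entropy. Thus $\mathrm d(U)$ is the KL divergence from the uniform law. Deficiency is nonnegative, obeys the chain rule, and does not decrease when we condition on more.

We use two standard facts. The Gibbs variational inequality states that

$$\mathbb Ef(U)\le\mathrm d(U)+\ln\Big(\frac1{|\mathcal U|}\sum_{u}e^{f(u)}\Big).\tag{1}$$

Fano's inequality for lists states that if $I\in[L]$ belongs with probability $q$ to a list of at most $m\le L$ values determined by $V$, then

$$q\ln(L/m)\le\mathrm d(I\mid V)+\ln2.\tag{2}$$

### A.2 Preliminary results

The next lemma is a version of Shearer's inequality [12] that tolerates a biased sample. It is of the same type as the entropic hypercontractive inequalities for erasures [13], and its tensorization step is standard.

**Lemma A.1.** *Let $Y=(Y_1,\dots,Y_k)\in([n]^{36})^k$ and $K\in[36]^k$ have any joint law. Put $\hat Y_j=Y_j(K_j)$ and $\kappa=1+\log_2n$. Then*

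$$\mathrm d(\hat Y)\le\tfrac19\,\mathrm d(Y)+\kappa\,\mathrm d(K\mid Y).$$

*Proof.* Suppose first that $k=1$. Let $h=\log_2n\ge1$ and $f_a(y)=n\,\mathbb P(Y(a)=y)\in[0,n]$. Then

$$\mathrm d(\hat Y)\le\mathrm d(\hat Y\mid K)=\sum_a\mathbb P(K=a)\,D_{\rm KL}\big(P_{Y(a)\mid K=a}\,\|\,P_{Y(a)}\big)+\mathbb E\ln f_K(Y(K)).$$

By data processing, the sum is at most the mutual information of $K$ and $Y$, hence at most $\mathrm d(K\mid Y)$. For the last term, apply (1) to $K$ given $Y$, with the function $a\mapsto h^{-1}\ln f_a(Y(a))$. Using $\ln x\le x-1$, we get

$$\mathbb E\ln f_K(Y(K))\le h\,\mathrm d(K\mid Y)+\frac1{36}\sum_a h\,\mathbb E\big[f_a(Y(a))^{1/h}-1\big].$$

For $0\le x\le n$, we have

$$h(x^{1+1/h}-x)-(x-1)\le4(x\ln x-x+1).$$

Indeed, both sides and their first derivatives vanish at 1, and their second derivatives satisfy $(1+1/h)x^{1/h-1}\le4/x$. Take $x=f_a(y)$ and average over uniform $y$. This gives $h\,\mathbb E[f_a(Y(a))^{1/h}-1]\le4\,\mathrm d(Y(a))$. Since $\sum_a\mathrm d(Y(a))\le\mathrm d(Y)$, the case $k=1$ follows.

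For general $k$, let $T_j=(Y_{<j},K_{<j})$, and put

$$S=\sum_j\mathrm d(Y_j\mid T_j),\qquad S'=\sum_j\mathrm d(K_j\mid T_j,Y_j).$$

The first case, applied conditionally, gives $\mathrm d(\hat Y)\le\sum_j\mathrm d(\hat Y_j\mid T_j)\le S/9+\kappa S'$. We conclude because $S+S'=\mathrm d(Y)+\mathrm d(K\mid Y)$, $S\ge\mathrm d(Y)$ and $\kappa\ge1/9$. ∎

## Appendix B. Context Compression with Fair Objective

### B.1 Proof of Lemma 3.1

Let $\Phi(s,w)=(1-\varepsilon/n)^{|\operatorname{supp}w|}F_s(w)$. A deletion in step 1 does not decrease Φ. Let $w_t\le w$ be the vector used to act at time $t$. The Bellman equation for the reward $w_t\cdot r$ gives

$$\mathbb E\,\Phi(s_t,w_t)\le\mathbb E\big[w_t\cdot r(s_t,\vec a_t)+\gamma\Phi(s_{t+1},w_t)\big]\le\mathbb E\big[w\cdot r(s_t,\vec a_t)+\gamma\Phi(s_{t+1},w_{t+1})\big].$$

Multiply by $\gamma^t$ and sum. Since Φ stays bounded along the trajectory,

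$$w\cdot V\ge\Phi(s,w_0)\ge\Phi(s,w)\ge(1-\varepsilon)F_s(w).\qquad∎$$

### B.2 Proof of Lemma 3.2

Fix $s$ and a nonempty support $T$. A reduced vector with this support has $F_s(w)>0$, so its class has a representative with $1\le F_s(w)<2$.

Let $w,w'$ be two such representatives, and let $v$ be a return vector attaining $F_s(w)$. For $i\in T$,

$$w_iv_i\ge F_s(w)-F_s(w^{-i})>\varepsilon/n.$$

Consequently

$$\sum_{i\in T}\frac{w'_i}{w_i}\le\frac n\varepsilon\,w'\cdot v\le\frac{2n}\varepsilon,$$

and the same bound holds with $w$ and $w'$ exchanged.

Write $w'_i/w_i=(1+\varepsilon)^{z_i}$ on $T$, and put $z_i=0$ elsewhere. Then $\sum_{i=1}^n(1+\varepsilon)^{|z_i|}\le5n/\varepsilon$, so Jensen's inequality gives $\|z\|_1\le nR$. For fixed $w$, the number of possible $z\in\mathbb Z^n$ is at most

$$2^n\binom{n+\lfloor nR\rfloor}{n}\le(2e(1+R))^n.$$

There are $2^n$ supports, and the empty one contributes one class. ∎

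### B.3 Proof of Theorem 3.3

At each state, store the position of the current reduced class in a fixed list of the classes reduced there. The state and this position determine the action. Together with the next state, they also determine the next position. Algorithm 1 thus runs within the memory bound of Lemma 3.2. Let $V(s,\mu)$ be its return from state $s$ and position μ.

Given $w\ge0$, round it down to a grid vector $\hat w\ge w/(1+\varepsilon)$, and let μ be the position of its reduction at $s$. By Lemma 3.1,

$$w\cdot V(s,\mu)\ge\hat w\cdot V(s,\mu)\ge(1-\varepsilon)F_s(\hat w)\ge\frac{1-\varepsilon}{1+\varepsilon}\,w\cdot V^{\pi^*}(s).$$

Hence no hyperplane strictly separates $\frac{1-\varepsilon}{1+\varepsilon}V^{\pi^*}(s)$ from the closed convex set $\operatorname{conv}\{V(s,\mu)\}_\mu-\mathbb R_+^n$, since its normal would be nonnegative. Some mixture of initial memory states therefore dominates this vector. We use that mixture when $s_0=s$.

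For $\varepsilon=1/2$, we have $R<6$ and $4e(1+R)<2^7$. ∎

## Appendix C. Practical algorithms

Fix a contextual policy $\pi^*$ and an initial state. Let $v$ be the return vector of $\pi^*$ and $u$ that of the algorithm.

*Proof of Lemma 4.1.* The team of agent $i$ is drawn with probability $1/G$, and rewards are nonnegative. Thus $\nu+u_i\ge(\nu+v_i)/(3G)$. Power means are monotone and homogeneous, so the claim follows. ∎

*Proof of Lemma 4.2.* For each pool $T$, subadditivity and concavity of $x^p$ give

$$\sum_{i\in T}(\nu+u_i)^p\ge\Big(\sum_{i\in T}(\nu+u_i)\Big)^p\ge3^{-p}\Big(\sum_{i\in T}(\nu+v_i)\Big)^p\ge3^{-p}G^{p-1}\sum_{i\in T}(\nu+v_i)^p.$$

Sum over the pools, average over the initial state, and take the power $1/p$. For the utilitarian policy, the same computation applies to the single pool $[n]$, without the factor 3. ∎

## Appendix D. Environments and Results

### D.1 Proof of Lemma 5.1

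Put $m=2^b$, $\beta=2/D=72^{-4}$ and $\kappa=1+\log_2n\le b$. Since $72^{16}\le2^{100}$, we have

$$\ell\ge4\kappa\ln(1/\beta).\tag{3}$$

Until the prize is paid, the state determines the time. Fixing an independent random seed for each time step therefore writes any policy as a mixture of deterministic policies with the same memory. So we assume that the policy is deterministic.

The whole play is then a function of

$$\omega=\big(B_{N-1},\dots,B_0,\ Y_0,\ (I_0,M_0),K_0,\ \dots,\ (I_{N-1},M_{N-1}),K_{N-1}\big),$$

which is uniform under $\mathbb P$. Call round $t$ a *hit* if $l_t=I_t$, and a *miss* otherwise.

**Step 1 (information stored in the state).** Give ω an arbitrary law $\tilde{\mathbb P}$, and compute all deficiencies under this law. Let $\Delta=\mathrm d(\omega)$ and

$$e_t=\mathrm d(X_t,I_t,M_t\mid B_{>t}).$$

The map $(Y_t,B_t,I_t,M_t)\mapsto(X_t,I_t,M_t)$ is a bijection, so

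$$e_t=\mathrm d(B_t\mid B_{>t})+\mathrm d(Y_t\mid B_{\ge t})+\mathrm d(I_t,M_t\mid Y_t,B_{\ge t}).$$

Given $Y'_t$ and $l_t$, the pair $(X_t,M_t)$ is confined to a fraction $n^{-n_t}$ of its range. As $l_t$ takes at most $L$ values,

$$\mathrm d(Y'_t\mid B_{>t})\le\mathrm d(X_t,M_t\mid B_{>t})+\ell\le e_t+\ell.$$

Set $\delta_0=e_0$ and, for $1\le t<N$,

$$\delta_t=\mathrm d(B_t\mid B_{>t})+\mathrm d(K_{t-1}\mid Y'_{t-1},B_{\ge t})+\mathrm d(I_t,M_t\mid Y_t,B_{\ge t}).$$

Each of these terms, including the three terms of $e_0$, concerns a different component of ω and conditions on a function of earlier components. The chain rule therefore gives $\sum_t\delta_t\le\Delta$.

Lemma A.1, applied given $B_{\ge t}$, yields $e_t\le(e_{t-1}+\ell)/9+\kappa\delta_t$. By induction, $e_t\le\ell/8+\kappa\sum_{j\le t}9^{j-t}\delta_j$. Hence, for every set $\mathcal T$ of rounds,

$$\sum_{t\in\mathcal T}e_t\le|\mathcal T|\,\ell/8+2\kappa\Delta.\tag{4}$$

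At a state of stage 2, the policy uses at most $m$ actions, one per memory state. By (2), $\tilde{\mathbb P}(\text{hit at }t)\le2(e_t+\ln2)/\ell$. Since $\ln2\le\ell/8$, we obtain

$$\sum_{t\in\mathcal T}\tilde{\mathbb P}(\text{hit at }t)\le|\mathcal T|/2+4\kappa\Delta/\ell.\tag{5}$$

**Step 2 (frequent hits are unlikely).** Fix τ. For $\tau\le t\le N$, let $\Gamma_t$ be β raised to the number of misses in rounds $\tau,\dots,t-1$, and let $g_t=\mathbb E\Gamma_t$.

Choose $\tilde{\mathbb P}=(\Gamma_t/g_t)\,\mathbb P$. For this law,

$$\Delta=\tilde{\mathbb E}\ln\Gamma_t-\ln g_t\le\ln(1/g_t).\tag{6}$$

By the equality in (6), followed by (5) and (3),

$$\ln g_t\le-\ln(1/\beta)\Big(\frac{t-\tau}2-\frac{4\kappa\Delta}\ell\Big)-\Delta\le-\frac{t-\tau}2\ln(1/\beta).$$

In other words,

$$\sqrt{g_t}\le72^{-(t-\tau)}.\tag{7}$$

**Step 3 (misses dilute the incumbents).** Let $\tau\le t<N$. The seat $j_t$ is a function of $K_t,\dots,K_{N-1}$. Under $\mathbb P$, it is uniform and independent of everything preceding the draw of $K_t$.

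For a state $y$ of stage 3 in round $t$ and a memory state μ, let $u_j(y,\mu)\in[0,1]$ be the probability of $O_{t+1}$ given $j_t=j$, when play starts from $(y,\mu)$. Write $y^l=(t,X_t[z_t^l],B_{>t})$ and define

$$\xi^{l,\mu}=\sum_{j=1}^{n_t}u_j(y^l,\mu)\big(\mathbf 1\{z_t^l(j)=Z_t(j)\}-\beta\big),\qquad \xi=\max\Big(0,\max_{l\ne I_t,\ \mu}\xi^{l,\mu}\Big).$$

Condition on the play up to the arrival at stage 3, and let μ be the memory state there. After a hit, $O_t$ and $O_{t+1}$ coincide and $\Gamma_{t+1}=\Gamma_t$. After a miss, $\Gamma_{t+1}=\beta\Gamma_t$, and the conditional mean of $\mathbf 1_{O_t}-\beta\mathbf 1_{O_{t+1}}$ is $\xi^{l_t,\mu}/n_t$. With the law $\tilde{\mathbb P}$ of Step 2, it follows that

$$\mathbb E[\Gamma_t\mathbf 1_{O_t}]-\mathbb E[\Gamma_{t+1}\mathbf 1_{O_{t+1}}]\le\frac{\mathbb E[\Gamma_t\xi]}{n_t}=\frac{g_t\,\tilde{\mathbb E}\xi}{n_t}.\tag{8}$$

The variable ξ is a function of the tuple $(X_t,I_t,M_t,B_{>t})$. Give this tuple the uniform law for a moment. Fix $l$ and μ, and condition on a value of $I_t$ other than $l$ and on $(X_t,z_t^l,B_{>t})$. The numbers $u_j=u_j(y^l,\mu)$ are then fixed, while $Z_t$ is uniform. The conditional mean of $e^{\xi^{l,\mu}}$ is therefore at most

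$$\prod_j\big(1+(e-1)u_j/D\big)e^{-2u_j/D}\le1.$$

Summing over $l\neq I_t$ and μ, the uniform mean of $e^\xi$ is at most $1+(L-1)m\le Lm$.

Under $\tilde{\mathbb P}$, the deficiency of the tuple is $e_t+\mathrm d(B_{>t})$. By (4) and (3), this is at most $\ell/8+(2\kappa+1)\Delta\le\ell/8+\ell\Delta$. Now (1) and (6) give

$$\tilde{\mathbb E}\xi\le\ell/8+\ell\Delta+\ln(Lm)\le\ell\big(2+\ln(1/g_t)\big)\le2\ell/\sqrt{g_t}.$$

**Step 4 (summation).** By (7), the right side of (8) is at most $2\ell\sqrt{g_t}/n_t\le2\ell\,2^{-(t-\tau)}/n_\tau$. We also have $\Gamma_\tau=1$ and $g_N\le1/n_\tau$. Summing (8) over $\tau\le t<N$ gives

$$\mathbb P(O_\tau)\le g_N+4\ell/n_\tau\le5\ell/n_\tau.\qquad∎$$

### D.2 Proof of Theorem 5.2

**I. Upper bounds.** If $b<14$, then $n<128$ and the random dictator gives a constant bound. Otherwise take $k=\lfloor b/14\rfloor$. Then $G\le56n/b$ and $G2^{7k}\le n2^{b/2}\le2^b$, so Lemmas 4.1 and 4.2 apply.

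**II. Lower bounds.** Consider Committee with $\nu=1/n^2$. The contextual baseline has $\mathcal W\ge1/n$. Fix a policy π with $2^b$ memory states.

For each initial state, order the agents so that, for every τ, those appearing in $B_{\ge\tau}$ come first. There are at most $2Dn_\tau$ such agents. Let $\bar v_k$ be the return of the $k$-th agent, averaged over the initial state, and put $\lambda=360D\ell=\Theta(b)$. We claim that

$$\sum_{k>x}\bar v_k\le\min(1,\lambda/x)\qquad\text{for }0<x\le n.\tag{9}$$

This is trivial for $x<2D$. Otherwise choose τ with $n_\tau\le x/(2D)<36n_\tau$. A winner of rank greater than $x$ requires $O_\tau$, so Lemma 5.1 proves (9).

Partition $[n]$ into the blocks $(x/2,x]\cap\mathbb Z$, where $x=n2^{-j}\ge1$ and $j\ge0$. Such a block has at least $x/4$ elements. By (9), the mean of $\bar v$ on it is at most $\min(4/x,8\lambda/x^2)$. For each $k$ in the block, this is at most $8h_k$, where

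$$h_k=\min(1/k,\lambda/k^2)\ge\nu.$$

Apply Jensen's inequality over initial states and then within blocks. We get $J(\pi)\le\sum_kU_\alpha(9h_k)$, so $\mathcal W(\pi)$ is at most 9 times the power mean of order $p$ of $(h_k)_{k\le n}$. There are three cases.

- **$\alpha<1/2$.** Here $1/2<p<1$, and comparison with an integral gives $\sum_kh_k^p\le\lambda^{1-p}\big(\frac1{1-p}+\frac1{2p-1}\big)$. Thus $n\mathcal W(\pi)=O\big((\lambda/n)^{\alpha/(1-\alpha)}\big)$.
- **$\alpha>1/2$.** Let $p'=\max(p,1/4)<1/2$. Then $\frac1n\sum_kh_k^{p'}\le(\lambda/n^2)^{p'}/(1-2p')$. Power means increase with their order, so $n\mathcal W(\pi)=O(\lambda/n)$.
- **$\alpha=1/2$.** We have $\sum_k\sqrt{h_k}\le\sqrt\lambda\,\big(2+\max(0,\ln(n/\lambda))\big)$. Thus $n\mathcal W(\pi)=O\big((\lambda/n)\log^2(2n/b)\big)$.

Comparing with the baseline gives the three lower bounds. ∎

### D.3 Proof of Theorem 5.3

**I. No memory, $\alpha<1$.** The upper bound is in Lemma 4.2. For the lower bound, fix a memoryless policy in Challenge.

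Let $T_k(i,j)$ be the probability that it selects $i$ from $\{i,j\}$ in round $k$, with $T_k(i,i)=1$. The function $T_k$ depends only on $B_{<k}$. A champion $i$ entering round $k$ keeps the title until the end with probability $\sigma_k(i)=\prod_{l\le k}T_l(i,B_l)$. Considering the last change of champion, we have

$$V_i\le\sigma_n(i)/n+\sum_{k=1}^n\mathbf 1\{B_k=i\}\,\sigma_{k-1}(i).$$

Let $\phi_k=\mathbb E\big[\frac1n\sum_i\sigma_k(i)^p\big]$. Since $x^p$ is subadditive and $B_k$ is independent of $\sigma_{k-1}$,

$$\mathbb E\sum_iV_i^p\le n\phi_n+\sum_{k=0}^{n-1}\phi_k.\tag{10}$$

Condition on $B_{<k}$. Put $x_i=\sigma_{k-1}(i)^p\in[0,1]$, with mean $\bar x$, and let $\eta=1-2^{-p}$. For $i\ne j$, one of $T_k(i,j)$ and $T_k(j,i)$ is at most $1/2$, so

$$x_iT_k(i,j)^p+x_jT_k(j,i)^p\le x_i+x_j-\eta x_ix_j.$$

Summing over pairs gives $n^{-2}\sum_{i,j}x_iT_k(i,j)^p\le\bar x-\frac\eta2(\bar x^2-\bar x/n)$. By Jensen's inequality,

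$$\phi_k\le\phi_{k-1}-\tfrac\eta2\,\phi_{k-1}(\phi_{k-1}-1/n).$$

The sequence $\phi_k$ is nonincreasing, and while it exceeds $1/n$ the quantity $1/(\phi_k-1/n)$ grows by at least $\eta/2$ per step. Hence $\phi_k\le1/n+1/(1+\eta k/2)$.

The right side of (10) is therefore $O(\ln n)$, and $\mathcal W^p\le\nu^p+O(\ln n/n)$. Let $\nu\to0$ and compare with the baseline value $1/n$.

**II. Fewer than $n$ memory states, $\alpha\ge1$.** The random dictator handles $m\ge n$. For $m<n$, consider Queue.

From the initial state $(x,i)$, the baseline gives agent $i$ the return $v(x,i)=\gamma^{x_i+1}$. Take $\rho_0(x,i)$ proportional to $v(x,i)^{\alpha-1}$, and $\nu=\gamma^{H+2}$.

Fix a policy with $m$ memory states. Let $q(x,i)$ be the probability that its first $x_i$ services all go to $i$. Any other outcome delays $i$ by at least one step, so

$$\nu+V_i(x,i)\le\theta(x,i)\,v(x,i),\qquad\text{where }\theta=q+2\gamma.$$

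Let $f_i(y)=\max_\mu\pi(i\mid y,\mu)$. Then $\sum_if_i(y)\le m$, and therefore $\sum_i\ln f_i(y)\le n\ln(m/n)$.

The probability $q(x,i)$ is at most the product of $f_i(y)$ over the states $y$ that agree with $x$ outside coordinate $i$ and have $1\le y_i\le x_i$. Each pair $(y,i)$ with $y\in[H/2]^n$ occurs in at least $H/2$ of these products, and all factors are at most 1. So the geometric mean of $q$ over $[H]^n\times[n]$ is at most $(m/n)^{H/2^{n+1}}$.

If $q\ge\gamma$ everywhere, then $\theta\le3q$ everywhere. Otherwise one value of θ is at most $3\gamma$, and all are at most 3. In both cases, the geometric mean of θ is at most

$$\zeta=3\max\Big((m/n)^{H/2^{n+1}},\ \gamma^{1/(nH^n)}\Big).$$

Now let $A\to\infty$. Under every policy, the returns of the agents other than $i$ lie in $[A,A+1]$.

- For $\alpha=1$, their terms cancel in the limit, and the welfare ratio is at least $\zeta^{-1/n}-o(1)$.
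- For $\alpha>1$, their terms vanish. The arithmetic mean of $\theta^{1-\alpha}$ is at least $\zeta^{1-\alpha}$, so the choice of $\rho_0$ makes the ratio at least $1/\zeta-o(1)$.

These bounds are uniform over policies. Taking $H$ large and then γ small makes ζ arbitrarily small. ∎
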